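# "Oracle" Bound for Fitted Local Likelihood Estimation via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the "oracle" inequality of Katkovnik and Spokoiny for fitted local likelihood scale selection. As in the original argument, the observations are independent and follow an exponential family, the windows are nested, and the critical values obey the propagation condition at the constant that approximates the signal. We divide the loss by the likelihood ratio of the "oracle" window and apply Jensen's inequality once. No auxiliary lemma is needed. The remainder $1+\rho$ of the original bound, where $\rho$ is the normalized propagation level, improves to $\log(2+\rho)$. Two examples, which the proof does not use, show that the original bound can fail for windows that are not nested, and that the new remainder is optimal under the assumptions of our theorem.**

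***Index Terms*—Fitted local likelihood (FLL), Jensen's inequality, Lepski's method, oracle inequality, propagation condition, small modeling bias.**

## I. Introduction

A local smoother needs a window, and the best window depends on the unknown signal. Lepski's method [1] enlarges the window for as long as the new estimate agrees with all the earlier ones. Katkovnik and Spokoiny [2] measure this agreement by the fitted local likelihood (FLL) and calibrate the thresholds on a constant signal. Their main result [2, Theorem 6] bounds the logarithmic moment of the distance between the selected estimate and an "oracle" estimate whose window has small modeling bias.

The proof in [2] rests on a lemma that transfers risk bounds from one measure to another. That lemma is derived from the convex conjugate of $x\log x-x$. It reappears with the same proof in [3, Lemma 2.6], and Elagin [4, Theorem 9] follows the same route for time series. The arguments in [2] and [4] are the simplest earlier proofs of the inequality that we know. Related results for Gaussian models and polynomial losses are given in [5] and [6].

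We prove the inequality directly. After division by the likelihood ratio of the "oracle" window, the loss has a bounded mean under the true distribution, whatever the signal is. Concavity of the logarithm then gives the theorem, with a smaller remainder.

The ingredients are classical. Treating early and late stopping separately goes back to [1], and we do it in the form used in [2]. Applying Jensen's inequality to a variable divided by a likelihood ratio is the standard proof of the Gibbs and Donsker–Varadhan inequalities [7]; see [8] for a recent use. Our contribution is the resulting shorter proof, the improved remainder, and two examples that mark the limits of the statement.

Section II introduces the model and Section III the selection rule. Section IV-A contains the theorem and its entire proof. The rest of Section IV compares it with the earlier proof and presents the examples.

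## II. Observations and Local Modeling

### A. Exponential Family Observations

The design points $X_1,\dots,X_n$ are fixed. The observations $Y_1,\dots,Y_n$ are independent, and $Y_i$ has density $p(\cdot,\theta_i)$ with respect to a common measure. Here $\theta_i\in\Theta\subseteq\mathbb R$ is the signal at $X_i$, and

$$p(y,t)=p(y)\exp\{yC(t)-B(t)\} \tag{1}$$

is an exponential family parametrized by its mean $t$. The Kullback–Leibler divergence between $p(\cdot,t)$ and $p(\cdot,s)$ is denoted by $\mathcal K(t,s)$. The symbols $\boldsymbol P,\boldsymbol E$ refer to the true signal, and $\boldsymbol P_\theta,\boldsymbol E_\theta$ to the constant signal $\theta_i\equiv\theta$.

### B. Local Estimates

Each scale $k=1,\dots,K$ has deterministic weights $w_{i,k}\ge0$ and a nonempty window $U_k=\{i:w_{i,k}>0\}$. The local sample sizes, estimates and FLL statistics are

$$N_k=\sum_i w_{i,k},\qquad \tilde\theta_k=\frac1{N_k}\sum_i w_{i,k}Y_i,\qquad T_{lm}=N_l\,\mathcal K(\tilde\theta_l,\tilde\theta_m).$$

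For boundary values of the estimates, such as a zero Poisson count, $\mathcal K$ takes values in $[0,\infty]$, with $\mathcal K(t,t)=0$. If $\Theta$ is a compact interval, one may also use the weighted means projected onto $\Theta$. Theorem 1 covers both versions, since in both $\tilde\theta_k$ depends only on the observations in $U_k$.

### C. Modeling Bias

For a set $U$ of indices and $\theta\in\Theta$, put

$$\Delta_U(\theta)=\sum_{i\in U}\mathcal K(\theta_i,\theta),\qquad \Delta_k(\theta)=\Delta_{U_k}(\theta).$$

A scale $k^*$ satisfies the "small modeling bias" condition of [2] if

$$\max_{k\le k^*}\Delta_k(\theta)\le\Delta. \tag{2}$$

We call the windows *nested* if $U_k\subseteq U_{k^*}$ for all $k\le k^*$. This holds for a radially nonincreasing kernel with increasing bandwidths.

## III. Scale Selection and Critical Values

### A. FLL Rule

Given critical values $\mathfrak z_1,\dots,\mathfrak z_K\in(0,\infty)$, the selected scale and the adaptive estimate are

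$$\varkappa=\max\{k\le K:\ T_{lm}\le\mathfrak z_l\ \text{ for all } l<m\le k\},\qquad \hat\theta=\tilde\theta_\varkappa. \tag{3}$$

The last value $\mathfrak z_K$ serves only as a normalization. After $k$ steps the rule has selected $\varkappa\wedge k=\min\{\varkappa,k\}$, an index determined by $\tilde\theta_1,\dots,\tilde\theta_k$.

### B. "Propagation" Condition

Fix $r,\alpha>0$ and let $\mathfrak r_r=2r\Gamma(r)$. The propagation condition at the scale $k$ and the parameter $\theta$ is

$$\boldsymbol E_\theta\,T_{k,\varkappa\wedge k}^{\,r}\le\alpha\mathfrak r_r. \tag{4}$$

It holds trivially for $k=1$. For $k\ge2$ it is the standing assumption [2, (11)] on the critical values. As in the proof in [2], it is used at the value $\theta$ that appears in (2).

## IV. Theoretical Study

For a fixed scale $k^*\le K$, define the normalized loss and the normalized propagation level by

$$\zeta=\frac{|N_{k^*}\mathcal K(\tilde\theta_{k^*},\hat\theta)|^r}{\mathfrak z_{k^*}^r}=\Big(\frac{T_{k^*,\varkappa}}{\mathfrak z_{k^*}}\Big)^r,\qquad \rho=\frac{\alpha\mathfrak r_r}{\mathfrak z_{k^*}^r}.$$

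In this notation, [2, Theorem 6] derives from (2) and (4) the bound

$$\boldsymbol E\log(1+\zeta)\le\Delta+\rho+1. \tag{5}$$

That theorem also assumes geometric growth of the $N_k$, called (MD), and compactness of $\Theta$ with continuous Fisher information, called ($\Theta$). We need neither.

Nestedness is not listed among its hypotheses, but the proof uses it: the estimate selected after $k$ steps is treated as a function of the observations in $U_k$. It is explicit in [4] and [6], and Section IV-C shows that it cannot be omitted.

### A. "Oracle" Result

*Theorem 1:* Suppose that (4) holds for $k=k^*$ and some $\theta\in\Theta$. Then, with $V=U_1\cup\dots\cup U_{k^*}$,

$$\boldsymbol E\log(1+\zeta)\le\Delta_V(\theta)+\log(2+\rho). \tag{6}$$

In particular, if the windows are nested and (2) holds for this $\theta$, then (5) holds.

*Proof:* Write $k=k^*$ and set

$$\xi=\Big(\frac{T_{k,\varkappa\wedge k}}{\mathfrak z_k}\Big)^r,\qquad Z=\prod_{i\in V}\frac{p(Y_i,\theta_i)}{p(Y_i,\theta)}.$$

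By (1), $\log Z$ is affine in the observations and hence integrable. Its mean is $\Delta_V(\theta)$.

If $\varkappa\le k$, then $\zeta=\xi$. If $\varkappa>k$, then $\zeta\le1$ by (3). In both cases $1+\zeta\le2+\xi$.

The variable $\xi$ depends only on $(Y_i)_{i\in V}$, and the density of this vector divided by $Z$ is its density under $\boldsymbol P_\theta$. Jensen's inequality and (4) therefore give

$$\boldsymbol E\log(1+\zeta)-\Delta_V(\theta)
=\boldsymbol E\log\frac{1+\zeta}{Z}
\le\log\boldsymbol E\,\frac{2+\xi}{Z}
=\log\boldsymbol E_\theta(2+\xi)
\le\log(2+\rho).$$

For nested windows $V=U_{k^*}$, so (5) follows from (2) and $\log(2+\rho)\le1+\rho$. ∎

The remainder in (6) is smaller than the one in (5) for every $\rho>0$, and it grows only logarithmically in $\rho$. Nothing is assumed about the signal outside $V$.

### B. Relation to the Earlier Proof

The argument in [2] first solves a maximization problem to obtain $xy\le x\log x-x+e^y$. It then writes the logarithmic risk as an expectation under the constant signal, applies this inequality, and converts the resulting entropy term back to the true measure. All of these steps are absent above. The two proofs share the computation of $\boldsymbol E\log Z$ and the observation that late stopping forces $\zeta\le1$.

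The direct argument also avoids a difficulty. The last display of the proof in [2] applies the transfer lemma to $\zeta$ itself. However, $\zeta$ depends on observations outside the "oracle" window, where (2) does not control the divergence. This can be repaired by replacing $\zeta$ with $1+\xi$ before using the lemma. In the proof above, the change of measure is applied only to $2+\xi$.

### C. Role of Nested Windows

For arbitrary windows, (6) still holds, but (2) gives only $\Delta_V(\theta)\le k^*\Delta$. The next result shows that (5) can then be false.

*Theorem 2:* There is a Gaussian model with pairwise disjoint windows and $r=\alpha=1$ in which (MD), ($\Theta$) and (2) hold, and (4) holds for all $k$ and $\theta$, but (5) fails.

*Proof:* Take unit variance, so that $\mathcal K(t,s)=(t-s)^2/2$. Use ordinary means over disjoint windows of sizes $N_l=2^{l-1}$. We let $K\to\infty$ and put

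$$N=N_K,\qquad \mathfrak z_l\equiv\mathfrak z=2\log N,\qquad \Delta=\tfrac34\log N,\qquad k^*=K-1.$$

With $\Theta=[-\sqrt{2\Delta},\sqrt{2\Delta}]$, conditions (MD) and ($\Theta$) hold for each $K$.

We first check (4). Under any constant signal and for $l<m$, the statistic $T_{lm}$ has the law of $\frac12(1+N_l/N_m)g^2\le\frac34g^2$, where $g$ is standard normal. Since $\frac35\cdot\frac34<\frac12$, there is an absolute constant $c$ with $\boldsymbol E_\theta T_{lm}e^{3T_{lm}/5}\le c$. Hence

$$\boldsymbol E_\theta\,T_{lm}\mathbf 1(T_{lm}>\mathfrak z)\le ce^{-3\mathfrak z/5}=cN^{-6/5}.$$

Let $T^*=\max_{l<m}T_{lm}$. If $\varkappa<k$, then $T^*>\mathfrak z$ and $T_{k,\varkappa}=(N_k/N_\varkappa)T_{\varkappa,k}\le NT^*$. Therefore

$$\boldsymbol E_\theta T_{k,\varkappa\wedge k}\le N\sum_{l<m}\boldsymbol E_\theta\,T_{lm}\mathbf 1(T_{lm}>\mathfrak z)\le cK^2N^{-1/5}\to0.$$

Thus (4) holds for all $k$ and $\theta$ once $K$ is large.

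Now let the signal equal $\sqrt{2\Delta}$ on $U_1$, $-\sqrt\Delta$ on $U_2$, and $0$ elsewhere. Then (2) holds with $\theta=0$. Every estimate has variance at most one, so in probability

$$\frac{T_{12}}{\log N}\to\frac38(1+\sqrt2)^2>2,\qquad \frac{T_{k^*,1}}{N\mathfrak z}\to\frac3{16}.$$

With probability tending to one, we thus have $\varkappa=1$ and $\zeta\ge N/6$. The left side of (5) is then at least $(1-o(1))\log N$, while the right side is $\frac34\log N+1+o(1)$. ∎

In this example the biases of two windows reinforce each other in a single test. Condition (2) counts them separately, whereas $\Delta_V(\theta)$ adds them.

### D. Optimality of the Remainder

*Theorem 3:* Fix $\rho>0$. Consider all instances of Theorem 1 with nested windows and this value of $\rho$, where $r$ and $\alpha$ may vary and (4) is imposed only at $k^*$ and $\theta$. The supremum of $\boldsymbol E\log(1+\zeta)-\Delta_{k^*}(\theta)$ over these instances is $\log(2+\rho)$.

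*Proof:* The upper bound is (6). For the lower bound, take four Bernoulli observations, $\Theta=[\varepsilon,1-\varepsilon]$ with small $\varepsilon>0$, and means projected onto $\Theta$. Use unit weights on

$$U_1=\{1\},\qquad U_2=\{1,2,3\},\qquad U_3=\{1,2,3,4\}.$$

Set $k^*=2$, $\theta=\varepsilon$, $\mathfrak z_1=\log2$ and $\mathfrak z_2=3\mathcal K(\varepsilon,1/4)$. We use the symmetry $\mathcal K(t,s)=\mathcal K(1-t,1-s)$ and the limit $\mathcal K(\varepsilon,s)\to-\log(1-s)$ as $\varepsilon\to0$.

If none, one or both of $Y_2,Y_3$ differ from $Y_1$, then $T_{12}$ tends to $0$, $\log(3/2)$ or $\log3$, respectively. So, for small $\varepsilon$, we have $\varkappa=1$ exactly when $Y_2=Y_3\ne Y_1$. This event has $\boldsymbol P_\theta$-probability $\varepsilon(1-\varepsilon)$, and on it

$$\frac{T_{21}}{\mathfrak z_2}=\frac{\mathcal K(2/3,\varepsilon)}{\mathcal K(\varepsilon,1/4)}=:b_\varepsilon\to\infty.$$

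Choose $r>0$ with $b_\varepsilon^r=\rho/\varepsilon$, and then $\alpha$ with $\alpha\mathfrak r_r=\rho\,\mathfrak z_2^r$. Condition (4) now holds at $k^*$ and $\theta$.

Let the true signal be $(q,\varepsilon,\varepsilon,1-\varepsilon)$ with $q=\rho/(2+\rho)$, so that $\Delta_2(\theta)=\mathcal K(q,\varepsilon)$. The outcome $(Y_1,Y_2,Y_3)=(1,0,0)$ gives $\zeta=\rho/\varepsilon$. The outcome $(Y_1,\dots,Y_4)=(0,0,0,1)$ gives $T_{12}=0$, $T_{13}=\mathcal K(\varepsilon,1/4)<\mathfrak z_1$ and $T_{23}=\mathfrak z_2$, hence $\varkappa=3$ and $\zeta=1$. Consequently,

$$\boldsymbol E\log(1+\zeta)-\Delta_2(\theta)\ge q(1-\varepsilon)^2\log\frac\rho\varepsilon+(1-q)(1-\varepsilon)^3\log2-\mathcal K(q,\varepsilon).$$

As $\varepsilon\to0$, the right side tends to

$$q\log\frac\rho q+(1-q)\log\frac2{1-q}=\log(2+\rho).\qquad ∎$$

A better remainder would therefore have to use more information, such as a particular family, a fixed $r$, or (4) at other scales and parameter values.

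## V. Conclusion

For nested windows and critical values that satisfy the propagation condition, the "oracle" inequality of [2] follows from the selection rule and one application of Jensen's inequality. The same computation lowers the remainder to $\log(2+\rho)$, which is optimal under the assumptions of Theorem 1. It also covers arbitrary windows, provided that the modeling bias is summed over the union of the windows up to the "oracle" scale.

## References

[1] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, no. 3, pp. 454–466, 1990.

[2] V. Katkovnik and V. Spokoiny, "Spatially adaptive estimation via fitted local likelihood techniques," *IEEE Trans. Signal Process.*, vol. 56, no. 3, pp. 873–886, 2008.

[3] V. Spokoiny, "Multiscale local change point detection with applications to value-at-risk," *Ann. Statist.*, vol. 37, no. 3, pp. 1405–1436, 2009.

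[4] M. Elagin, "Locally adaptive estimation methods with application to univariate time series," arXiv:0812.0449, 2008.

[5] V. Spokoiny and C. Vial, "Parameter tuning in pointwise adaptation using a propagation approach," *Ann. Statist.*, vol. 37, no. 5B, pp. 2783–2807, 2009.

[6] N. Serdyukova, "Spatial adaptation in heteroscedastic regression: Propagation approach," *Electron. J. Statist.*, vol. 6, pp. 861–907, 2012.

[7] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time. IV," *Comm. Pure Appl. Math.*, vol. 36, no. 2, pp. 183–212, 1983.

[8] A. Corenflos, "An iterated-logarithm price of anytime validity for log-optimal e-processes," arXiv:2611.11874, 2026.
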